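# Complexity of Solving Markov Decision Processes with Piecewise Polynomial Skew-Symmetric Bilinear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in fully observable Markov decision processes (MDPs) when policies are compared by a fixed Skew-Symmetric Bilinear (SSB) utility of the total reward. We consider all rational piecewise polynomial SSB functions that are monotone or continuous. With the horizon in unary and rewards in binary, we prove a dichotomy. If the function has finite rank, planning is in PSPACE. Otherwise it is EXP-complete for randomized policies and NEXP-complete for deterministic ones. The second case includes probabilistic dominance, which therefore has no polynomial time algorithm, unconditionally. With discounted rewards, both problems are undecidable whenever the function changes polynomial across a slanted rational line segment, as probabilistic dominance does. For each such function, some finite discounted MDP has optimal policies but no computable one.

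## 1 INTRODUCTION

An agent who plans under risk compares plans through the lotteries they induce. In the SSB model (Fishburn, 1982, 1984), a skew-symmetric function $\varphi(x,y)$ measures how strongly outcome $x$ is preferred to outcome $y$. Lottery $p$ is preferred to lottery $q$ when $\varphi$ has positive expectation on independent draws from $p$ and $q$. The model extends Expected Utility (EU), and it allows both preference cycles and violations of independence. Two examples will guide us.

**Example 1 (A row of dice).** *Probabilistic dominance* is the SSB function $\varphi(x,y)=\operatorname{sign}(x-y)$. It favors the lottery that is more likely to give the better outcome. The dice $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$ then beat one another cyclically. Suppose that $n$ coin tosses spell a number $i<2^n$ and pay $10i$ in total, after which the agent picks a die and receives its roll. When two policies are compared, the pairs of runs with different numbers $i$ cancel out. What remains is a sum of $2^n$ separate games of rock-paper-scissors, generated by a process with $O(n)$ states.

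**Example 2 (Power regret).** Let $\varphi_k(x,y)=\operatorname{sign}(x-y)\,|x-y|^k$ for an integer $k\ge0$. Exponent 0 gives probabilistic dominance and exponent 1 gives expected reward. Larger exponents stress large differences, as in regret theory (Loomes and Sugden, 1982). We shall see that finite horizon planning with $\varphi_k$ is in PSPACE for odd $k$ and EXP-hard for even $k$.

We consider a resolute agent, who evaluates policies from the initial state and then keeps to her choice. Gilbert and Spanjaard (2017) determined the complexity of her problem in decision trees. It is polynomial for randomized plans and NP-hard for deterministic ones. Both versions are polynomial for Weighted Expected Utility (WEU), a subclass of SSB. They left open the case of MDPs, and suggested that adding the accumulated reward to the state should give pseudo-polynomial methods.

We answer their question for every rational piecewise polynomial SSB function that is monotone or continuous. The relevant parameter is the *rank* of $\varphi$, viewed as an infinite matrix. WEU has rank at most two. Within our class, the rank is infinite exactly when $\varphi$ changes polynomial across a curve that is neither horizontal nor vertical. We call such a curve a *crease*. Along any crease we build dice as in Example 1, and we link the resulting games so that an optimal policy must solve an exponentially large, or even infinite, system of linear inequalities. Table 1 summarizes the results.

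| Setting | Randomized | Deterministic |
|---|---|---|
| Decision trees (Gilbert and Spanjaard, 2017) | P | NP-complete |
| Finite horizon MDPs, finite rank | in PSPACE | in PSPACE |
| Finite horizon MDPs, infinite rank | EXP-complete | NEXP-complete |
| Discounted MDPs, rational straight crease | undecidable | undecidable |

Table 1: Complexity of the problems defined in Section 4. The last three rows hold for each fixed function of the stated kind in our class.

Since P ≠ EXP, pseudo-polynomial methods cannot be made polynomial in the infinite rank case. This needs no complexity assumption, and it remains true for approximately optimal policies when the tolerance is written in binary.

## 2 RELATED WORKS

**SSB utility in sequential decisions.** Gilbert, Spanjaard, Viappiani and Weng (2015) introduced SSB optimization in finite horizon MDPs. They viewed it as a symmetric zero-sum game and gave a double oracle procedure. The same solution concept is known in learning as a von Neumann winner (Dudík et al., 2015). Carr et al. (2026) solve a related problem by a linear program of polynomial size, but their criterion is a long-run average preference margin and does not compare accumulated rewards. To our knowledge, neither EXP-hardness nor undecidability was known for an SSB function of the total reward.

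**Nonlinear criteria in MDPs.** Marthe, Garivier and Vernade (2023) showed that, among continuous criteria, only linear and exponential utilities can be optimized by distributional dynamic programming. In acyclic MDPs, the threshold problems for the probability of meeting a budget (Haase and Kiefer, 2015) and for conditional expected reward (Baier et al., 2017) are PSPACE-complete. The EXP-hardness results of Haase and Kiefer for cyclic MDPs, and of Balaji et al. (2019) for horizons in binary, use exponentially long runs. Our finite horizon runs have polynomial length.

**Succinct games and constraints.** Succinctly described zero-sum games capture EXP (Feigenbaum, Koller and Shor, 1995; Feige and Kilian, 1997). Decentralized planning is NEXP-complete, by a reduction from tiling (Bernstein et al., 2002), and planning under partial observation is undecidable (Madani, Hanks and Condon, 2003). In those settings the instance specifies an interaction between players or hides information from them. Here there is one fully informed agent, and two policies interact only through a fixed function of two numbers.

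We borrow three standard tools: the sequence form of a game (Koller and Megiddo, 1992; von Stengel, 1996), periodically specified constraints (Marathe et al., 1998), and the evaluation of Diophantine polynomials by linear recurrences (Salomaa and Soittola, 1978). The idea that dice can realize prescribed patterns of wins goes back to Moon and Moser (1967). Our contribution is the simulation of large linear systems by a small MDP, along an arbitrary crease.

## 3 THE SSB MODEL

Outcomes lie in $[0,1]$. An SSB function is a bounded measurable function $\varphi$ on $[0,1]^2$ with $\varphi(x,y)=-\varphi(y,x)$. For lotteries, and more generally for finite signed measures, we write
$$\varphi(p,q)=\iint\varphi(x,y)\,dp(x)\,dq(y).$$
The *rank* of $\varphi$ is the least number of terms in a decomposition $\varphi(x,y)=\sum_l u_l(x)w_l(y)$. It is infinite if there is no finite decomposition. WEU is the case $\varphi(x,y)=u(x)w(y)-u(y)w(x)$.

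We call $\varphi$ **admissible** if two conditions hold:

- There are finitely many nonzero polynomials $g_1,g_2,\ldots\in\mathbb Q[x,y]$ such that, on each set where their signs are constant, $\varphi$ equals a polynomial of $\mathbb Q[x,y]$.
- The function $\varphi$ is continuous, or it is nondecreasing in its first argument.

We let $d$ bound the total degree of the pieces of $\varphi$.

A **crease** at $(x_0,y_0)\in(0,1)^2$ consists of an analytic function $f$ with $f(x_0)=y_0$ and $f'(x_0)\ne0$, and two distinct polynomials $P^+,P^-$, such that near $(x_0,y_0)$
$$\varphi=P^+\ \text{ where } y>f(x),\qquad \varphi=P^-\ \text{ where } y<f(x).$$
The crease is *rational straight* if $f$ is affine with rational coefficients. In Example 2, $\varphi_k$ is a polynomial for odd $k$. For even $k$, it has a rational straight crease on the diagonal.

**Lemma 1.** *An admissible function without a crease has finite rank.*

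*Proof.* Let $Z$ be the union of the zero sets of the $g_i$. Let $g$ be the product of their distinct irreducible factors that involve both variables. Then $g$ is coprime to $\partial_xg$ and to $\partial_yg$, so it has finitely many common zeros with each. The other factors vanish on finitely many horizontal and vertical lines. Let $E\subset[0,1]$ be a finite set containing $0$, $1$ and the coordinates in $[0,1]$ of all these points and lines.

Consider an open rectangle of the grid $E\times E$. Off $Z$, the function $\varphi$ is locally a polynomial. Near a point of $Z$, the implicit function theorem shows that $Z$ is an analytic graph of nonzero slope, and $\varphi$ is a polynomial on each side of it. As there is no crease, these two polynomials coincide. By continuity, or by monotonicity along horizontal lines, $\varphi$ agrees with them on the graph too.

Thus $\varphi$ is locally a polynomial throughout the rectangle, and by connectedness it is a single polynomial there. Each rectangle and each grid line contributes finitely many terms $u(x)w(y)$. ∎

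The converse will follow from Lemma 2.

## 4 MARKOV DECISION PROCESSES

An MDP has finitely many states, one of them initial, and finitely many actions in each state. Each action has an explicit list of transitions. A transition consists of a probability, a next state and a reward. Probabilities and rewards are rational and written in binary, and rewards may be negative.

In a *finite horizon* MDP, the horizon is given in unary and the outcome is the sum of the rewards. In a *discounted* MDP, the outcome is $\sum_{t\ge0}\gamma^tr_t$ for a rational $\gamma\in(0,1)$. In both cases every run must have its outcome in $[0,1]$.

A policy observes all previous actions and transitions. It is *deterministic* if it selects one action after each history, and *randomized* if it may select a distribution over actions. A policy $\pi$ induces a lottery $p^\pi$. Following the minimax rule used by Gilbert and Spanjaard, we evaluate it by
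$$\operatorname{gap}(\pi)=\sup_{\pi'}\varphi(p^{\pi'},p^\pi)\ \ge 0 .$$
Every randomized policy is equivalent to a mixture of deterministic ones, so the supremum is the same over either class. We call $\pi$ **optimal** if its gap is zero, that is, if no policy is preferred to it. Over a finite horizon, an optimal randomized policy exists by the minimax theorem.

For a fixed $\varphi$ we study two problems.

- **(R)** Given an MDP and an action, does some optimal randomized policy begin with that action with probability one?
- **(D)** Given an MDP and a rational $c$, does some deterministic policy have gap at most $c$?

We begin with the upper bounds.

**Theorem 1.** *Let $\varphi$ be admissible. For finite horizon MDPs, (R) is in EXP and (D) is in NEXP. If $\varphi$ has finite rank, both are in PSPACE.*

*Proof.* Unfold the MDP into a decision tree of exponential size. Gilbert and Spanjaard give a linear program, of size polynomial in the tree, that minimizes the gap over randomized plans. Its variables include the probability of reaching each node. Fixing the first action and testing whether the optimum is zero decides (R). For (D), guess a plan $\pi$ in the tree and compute its gap by backward induction with the utility $\varphi(\cdot,p^\pi)$.

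Now suppose that the rank is finite. Restrict $\varphi$ to rational outcomes, and choose $e_1,\dots,e_m$ whose columns form a basis of its column space. By skew-symmetry, the corresponding rows form a basis of the row space. Hence
$$\varphi(x,y)=F(x)^{\top}BF(y),\qquad F(x)=(\varphi(x,e_1),\dots,\varphi(x,e_m)),$$
for a fixed rational matrix $B$.

Let $\mathcal F$ be the set of expectations of $F$ under deterministic policies. These vectors, and the conditional expectations of $F$ after any history, are bounded and have a common denominator of polynomial length. Membership in $\mathcal F$ can therefore be tested in polynomial space. Given a history and a target vector, try each action and each assignment of targets to its transitions that has the right average, and recurse. The same test works for the subset $\mathcal F_a$ obtained with first action $a$.

Problem (D) is solved by looping over pairs of vectors of $\mathcal F$. Problem (R) asks whether $\operatorname{conv}\mathcal F_a$ contains a point $v$ with $w^\top Bv\le0$ for all $w\in\mathcal F$. By Carathéodory's theorem, it suffices to examine convex hulls of at most $m+1$ points of $\mathcal F_a$. By Helly's theorem, such a hull meets the intersection of all the half-spaces if it meets the intersection of every $m+1$ or fewer of them. All these small linear programs can be enumerated in polynomial space. ∎

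The PSPACE bound for (R) is attained by $\varphi(x,y)=\mathbf 1[x\ge\frac12]-\mathbf 1[y\ge\frac12]$. To see this, offer an initial choice between a fixed lottery and a rescaled instance of the acyclic budget problem of Haase and Kiefer (2015).

## 5 ENCODING LINEAR INEQUALITIES WITH DICE

In this section $\varphi$ is admissible and has a crease. Constants may depend on $\varphi$.

### 5.1 Dice along a crease

By sliding $(x_0,y_0)$ along the graph of $f$, we may assume that $x_0$ is rational and that the following hold.

**(P1)** The numbers $y_0$ and $\lambda=f'(x_0)$ are algebraic.

**(P2)** Near $(x_0,x_0)$, and near $(y_0,y_0)$, the function $\varphi$ is a polynomial on each side of the diagonal.

**(P3)** Near $(x_0,y_0)$ we have $P^+-P^-=(y-f(x))^kR(x,y)$, where $k\ge0$, $R$ is analytic and $R(x_0,y_0)\neq0$.

For (P1), note that the graph lies in the set $Z$ of Lemma 1. Off the grid lines it therefore satisfies $g=0$ and $f'=-\partial_xg/\partial_yg$. For (P2), every irreducible factor other than $x-y$ has finitely many zeros on the diagonal, and we avoid them. For (P3), expand $(P^+-P^-)(x,f(x)+t)$ in powers of $t$. Take the first coefficient that is not identically zero, and avoid its isolated zeros.

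Let $K=2d+5$. For $1\le i\le K$ put
$$\xi_i=\frac{2i}{2K+2},\qquad \zeta_i=\frac{2i+1}{2K+2}.$$
Let $W$ be the space of vectors $\alpha\in\mathbb Q^K$ with $\sum_i\alpha_i\,i^l=0$ for $0\le l\le d+1$. Its dimension is $d+3>K/2$. The matrix
$$T_{ij}=\mathbf 1[i\le j]\,(\zeta_j-\xi_i)^k$$
is triangular and invertible, so $TW\not\subseteq W^\perp$. We can thus fix $\alpha,\beta\in W$ with $\alpha^\top T\beta\ne0$ and with all entries at most $1/K$ in absolute value.

Let $\varepsilon_0>0$ be a small rational constant. A **layout** consists of:

- a finite or countable family of intervals $s=[v_s,v_s+\ell_s]\subseteq[x_0,x_0+\varepsilon_0]$ of positive length and with disjoint interiors, called *sites*;
- a nonconstant affine map $\hat f$ such that $|\hat f-f|\le\varepsilon_0\ell_s$ on each site $s$.

Each site carries two kinds of dice, each with a parameter in $[-1,1]$ called its *charge*.

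- The **X-die** of charge $a$ gives $v_s+\ell_s\xi_i$ with probability $1/K+a\alpha_i$.
- The **Y-die** of charge $b$ gives $\hat f(v_s+\ell_s\zeta_i)$ with probability $1/K+b\beta_i$.

A die of charge zero is *fair*. The laws above are those of the fair dice plus $a\alpha_s$ and $b\beta_s$, respectively. Here $\alpha_s$ and $\beta_s$ are the signed measures that put the weights $\alpha_i$ and $\beta_i$ on the faces.

**Lemma 2.** *For a small enough $\varepsilon_0$ and a suitable sign of $\beta$, there is a constant $c_0>0$ such that every layout has the following properties.*

1. *$\varphi(\alpha_s,U)=\varphi(\beta_s,U)=0$ for every site $s$ and every fair die $U$ of the layout.*
2. *$\varphi(\alpha_s,\alpha_{s'})=\varphi(\beta_s,\beta_{s'})=0$ for all $s,s'$, and $\varphi(\beta_s,\alpha_{s'})=0$ for $s\ne s'$.*
3. *$\kappa_s:=\varphi(\beta_s,\alpha_s)\ge c_0\ell_s^k$.*

*Proof.* Call $v_s+\ell_s\xi_i$ and $v_s+\ell_s\zeta_i$ the *positions* of the corresponding faces. A Y-face of site $s$ with position $x'$ has value $f(x'')$ for some $x''$ with $|x''-x'|=O(\varepsilon_0\ell_s)$. Every X-face, of any site, is at distance at least $\ell_s/(2K+2)$ from $x'$. For small $\varepsilon_0$, the order of the positions thus determines on which side of the crease a pair of an X-face and a Y-face lies.

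Together with (P2), this gives the following fact. On two faces of given kinds with distinct positions, $\varphi$ is a polynomial of degree at most $d$ in the positions, and this polynomial depends only on which position is larger.

Fix a face $y$ of a site other than $s$. All faces of $s$ have their positions on the same side of its position. On the faces of either die of $s$, the function $\varphi(\cdot,y)$ is therefore a polynomial of degree at most $d$ in the face index. Both $\alpha$ and $\beta$ annihilate such polynomials. This proves all claims that involve two different sites.

Now let $U$ be a fair die of $s$, and let $x$ be the $i$-th face of either die of $s$. Then $\varphi(x,U)$ is made of two sums of polynomials in $(i,j)$: one over the faces $j$ positioned below $x$, and one over those positioned above. A face with the same position contributes zero. The limits of these sums are constants, $i$, or $i\pm1$. Hence $\varphi(x,U)$ is a polynomial in $i$ of degree at most $d+1$, which $\alpha$ and $\beta$ also annihilate. This completes part 1. Skew-symmetry gives $\varphi(\alpha_s,\alpha_s)=\varphi(\beta_s,\beta_s)=0$, which completes part 2.

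For part 3, let $x_i$ and $y_j$ be the X-faces and Y-faces of $s$. The value $\varphi(x_i,y_j)$ is one polynomial in $(i,j)$, which $\alpha$ annihilates, plus
$$\operatorname{sign}(\lambda)\,\mathbf 1[i\le j]\,(P^+-P^-)(x_i,y_j).$$
Since $y_j-f(x_i)=\ell_s\big(\lambda(\zeta_j-\xi_i)+O(\varepsilon_0)\big)$, property (P3) gives
$$\varphi(\alpha_s,\beta_s)=\ell_s^k\Big(\operatorname{sign}(\lambda)\,\lambda^kR(x_0,y_0)\,\alpha^\top T\beta+O(\varepsilon_0)\Big).$$
The main term in the bracket is a nonzero constant. Choose the sign of $\beta$ to make it negative, and then take $\varepsilon_0$ small. ∎

Layouts with arbitrarily many sites exist: take short adjacent sites starting at $x_0$, and let $\hat f$ be the tangent to $f$. The matrix $(\varphi(\beta_s,\alpha_{s'}))$ is diagonal and nonsingular. With Lemma 1, this shows that **an admissible function has infinite rank if and only if it has a crease.**

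### 5.2 From dice to inequalities

Suppose that the outcome of an MDP is, almost surely, the roll of one die of a layout. Suppose also that the joint law of the kind and the site of this die is the same under all policies, so that a policy controls only the charge. Then
$$p^\pi=p^0+\sum_s(a_s\alpha_s+b_s\beta_s).$$
Here $p^0$ is a fixed mixture of fair dice, $a_s=\mathbb E[\text{charge}\cdot\mathbf 1(\text{X-die at }s)]$, and $b_s$ is the analogous quantity for Y-dice. Lemma 2 and $\varphi(p^0,p^0)=0$ give
$$\varphi(p^{\pi'},p^\pi)=\sum_s\kappa_s\,(b'_sa_s-b_sa'_s).\tag{1}$$
The expansion converges absolutely, because $\varphi$ is bounded and $\sum_s(|a_s|+|b_s|)\le1$.

Consider a system of affine inequalities $L_s(z)\le0$, indexed by a set $\mathcal C$ of sites, in variables that range over $[0,1]$. We say that the MDP **encodes** this system if there are weights $\mu_s,\nu_s>0$ with two properties. First, every policy determines values $z$ of the variables and multipliers $\chi\in[0,1]^{\mathcal C}$ such that
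$$a_s=\mu_sL_s(z)\ \text{ and }\ b_s=\nu_s\chi_s\quad(s\in\mathcal C),\qquad b_s=0\quad(s\notin\mathcal C).$$
Second, every pair $(z,\chi)$ arises from some policy.

**Lemma 3.** *Suppose that an MDP encodes a feasible system. Then every policy satisfies*
$$\operatorname{gap}(\pi)\ge\sum_{s\in\mathcal C}\kappa_s\mu_s\nu_s\max\{L_s(z),0\}.$$
*In particular, the vector $z$ of an optimal policy is a solution. Conversely, a policy is optimal if its vector $z$ is a solution and $\chi=0$.*

*Proof.* Equation (1) becomes
$$\varphi(p^{\pi'},p^\pi)=\sum_{s\in\mathcal C}\kappa_s\mu_s\nu_s\big(\chi'_sL_s(z)-\chi_sL_s(z')\big).$$
For the lower bound, take a solution $z'$ and set $\chi'_s=\mathbf 1[L_s(z)>0]$. If $z$ is a solution and $\chi=0$, every term is nonpositive for every $\pi'$. ∎

## 6 OPTIMIZING OVER A FINITE HORIZON

A **periodic system** has *cells* $0,\dots,2^n-1$ and *types* $1,\dots,m$. It has one variable $z_t(i)$ for each type $t$ and cell $i$, and one distinguished variable $z_*$. All variables range over $[0,1]$. We add two formal types, whose values at every cell are $z_*$ and the constant 1.

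The constraints are given by $J$ *templates*. Template $j\in\{0,\dots,J-1\}$ has a list $H_j$ of terms and a set $D_j$ of cells, and it requires
$$L_{j,i}(z)=\sum_{h\in H_j}c_h\,z_{t_h}(i+o_h)\le0\qquad\text{for all }i\in D_j .$$
The coefficients $c_h$ are rational, and by scaling we take them in $[-1,1]$. The offsets $o_h$ are integers such that $i+o_h$ is a cell for every $i\in D_j$. The set $D_j$ is specified by nonnegative integers $e_0,\dots,e_r$, and consists of $e_0$ plus the subset sums of $e_1,\dots,e_r$.

Intervals of cells have short specifications of this form. So does the set of cells in which one bit has a prescribed value. The parameters $n$ and $m$ are written in unary, and all other numbers in binary.

**Lemma 4.** *Let $\varphi$ be admissible and have a crease. From a periodic system one can build in polynomial time a finite horizon MDP that encodes it, with the following properties.*

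1. *The first action is 0 or 1, and $z_*$ is the probability of action 1.*
2. *Deterministic policies give Boolean vectors $z$. Every Boolean $z$ arises, with $\chi=0$, from a deterministic policy.*
3. *For all $s\in\mathcal C$, $\kappa_s\mu_s\nu_s\ge2^{-\mathrm{poly}}$, where poly is a polynomial in the size of the system's description.*

*Proof.* For $0\le j<J$ and $-2^n\le i<2^{n+1}$, let site $(j,i)$ have length $\delta$ and left end
$$x_0+\delta\big(J(i+2^n)+j\big).$$
These sites fill an interval of length $\omega=3J2^n\delta$. Using (P1), compute rationals $\hat y,\hat\lambda$ within $\delta^2$ of $y_0,\lambda$, and put $\hat f(x)=\hat y+\hat\lambda(x-x_0)$. Then $|\hat f-f|=O(\omega^2)$ on the sites. We therefore have a layout for every $\delta\le c_1/(J2^n)^2$, where $c_1>0$ is a constant. Take such a $\delta$ of polynomial length, and let $\mathcal C=\{(j,i):i\in D_j\}$.

The agent first chooses a bit, which is stored in the state. A fair coin then selects one of two branches.

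*Variable branch.*

1. Draw a type $t$ uniformly among the $m+2$ types.
2. Draw a cell $i'$ by $n$ fair coin tosses. Bit $l$ pays $\delta J2^l$ if it is set, so the total payment is $\delta Ji'$.
3. The agent chooses a bit $e$. For a formal type there is no choice: $e$ is the stored bit or 1.
4. Draw a term $h$ uniformly from the disjoint union $H$ of the lists $H_j$, and let $j$ be its template. Roll the X-die at site $(j,i'-o_h)$, with charge $c_he$ if $t_h=t$ and charge zero otherwise.

To produce face $l$ in step 4, it is enough to pay $x_0+\delta\big(J(2^n-o_h)+j+\xi_l\big)$. Neither this payment nor its probability depends on $i'$, so the state need not store the cell.

*Constraint branch.* Draw $j$ uniformly. Draw $i\in D_j$ with one coin for each of $e_1,\dots,e_r$, paying $\hat\lambda\delta Ji$ along the way. The agent chooses a bit $e$, and the Y-die at $(j,i)$ is rolled with charge $e$. Again the last payment does not depend on $i$.

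Both branches end in an absorbing state with zero reward. The MDP has polynomial size and horizon, and the law of the kind and site of the die is independent of the policy.

Let $z_t(i')$ be the conditional probability that $e=1$, given the variable branch, $t$ and $i'$. The term $h$ is drawn after the decision, so for $(j,i)\in\mathcal C$
$$a_{(j,i)}=\frac{L_{j,i}(z)}{2(m+2)\,2^n\,|H|}.$$
Let $\nu_s$ be the probability of rolling the Y-die at $s$, and let $\chi_s$ be the conditional probability that its charge is 1. Then $b_s=\nu_s\chi_s$, and no Y-die is rolled outside $\mathcal C$. The agent observes all the draws, so she can realize every pair $(z,\chi)$.

Under a deterministic policy, exactly one history leads to the decision on $z_t(i')$. This gives property 2. Property 3 follows from $\kappa_s\ge c_0\delta^k$ and the probabilities above. ∎

We use two known results.

**Tiling** (see Papadimitriou, 1994; Bernstein et al., 2002). The following problem is NEXP-complete. The input is a set of tiles, horizontal and vertical compatibility relations, a corner tile, and an integer $N$ in binary. The question is whether an $N\times N$ square can be tiled compatibly with the given tile in its first corner.

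**Refereed games** (Feige and Kilian, 1997). For every language in EXP there is a probabilistic polynomial time referee with the following property. It exchanges polynomially many private messages with each of two players, who have perfect recall, and then declares one of them the winner. On inputs in the language, Player 1 can guarantee a winning probability of at least $0.9$. On all other inputs, Player 2 can. (The constant can be reached by sequential repetition.)

**Theorem 2.** *Let $\varphi$ be admissible and of infinite rank, and consider finite horizon MDPs.*

1. *Problem (D) is NEXP-complete, even for $c=0$.*
2. *Problem (R) is EXP-complete. Moreover, given an MDP and a rational $\varepsilon>0$ in binary, it is EXP-hard to distinguish two cases: all policies of gap at most $\varepsilon$ begin with action 1 with probability at least $3/4$, or all do so with probability at most $1/4$.*

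*Proof.* Membership is Theorem 1. By Lemma 1, $\varphi$ has a crease, so Lemma 4 applies.

**Part 1.** Take a tiling instance. Add a separator tile #, horizontally compatible with every tile and vertically compatible only with itself. Number the cells of an array with $N$ rows and $N+1$ columns row by row, and introduce one type per tile. Impose the following clauses.

- Each cell of the array has at least one tile.
- Cells $i$ and $i+1$ do not have horizontally incompatible tiles.
- Cells $i$ and $i+N+1$ do not have vertically incompatible tiles.
- Cell 0 has the corner tile, cell $N$ has #, and cells $0,\dots,N-1$ do not have #.

Each kind of clause ranges over an interval of cells. The separator is forced to occupy exactly the last column, so the clauses are satisfiable if and only if the square can be tiled.

Write each clause as $2\cdot(\text{sum of its literals})\ge1$, where the negation of $z$ is $1-z$. This preserves the Boolean solutions. The resulting periodic system is always feasible, since all variables can be set to $1/2$. By Lemmas 3 and 4, its MDP has a deterministic policy of gap zero if and only if the tiling exists.

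**Part 2.** Fix a language in EXP, its referee and an input. After padding, the coin string $r$ and the transcripts $\sigma,\tau$ seen by Players 1 and 2 all have length $n$. Each position of a transcript belongs either to the referee or to the player, according to a fixed schedule.

Let $G(r,\sigma,\tau)=1$ if the referee's bits are the ones it sends given $r$ and the players' bits, and Player 1 wins. Otherwise let $G(r,\sigma,\tau)=0$. A circuit for $G$ can be built in polynomial time.

For given strategies, let $X(\sigma)$ be the product of the probabilities of Player 1's own bits along $\sigma$, and define $Y(\tau)$ likewise for Player 2. Player 1 wins with probability
$$2^{-n}\sum_{r,\sigma,\tau}G(r,\sigma,\tau)\,X(\sigma)\,Y(\tau).\tag{2}$$
Let val be the value of the game for Player 1.

*The system.* The cells are the $3n$-bit strings $i=(r,\sigma,\tau)$. A relation between each cell and the cell obtained by flipping a given bit takes two templates, one for each value of that bit. We impose three groups of constraints.

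**(a)** There is a type for each wire of the circuit. Input wires equal the corresponding bits of the cell. A NOT gate imposes $z=1-z'$. An AND gate imposes $z\le z'$, $z\le z''$ and $z\ge z'+z''-1$. The output wire is denoted by $z_G$.

**(b)** There are types $X_0,\dots,X_n$, with $X_0=1$. The value $X_h$ is unchanged when any bit other than $\sigma_1,\dots,\sigma_h$ is flipped. If position $h$ belongs to the referee, then $X_h=X_{h-1}$. Otherwise $X_h(i)+X_h(i')=X_{h-1}(i)$, where $i'$ is $i$ with $\sigma_h$ flipped.

**(c)** There are types $V_0,\dots,V_{3n}$, with $V_0\le X_n$ and $V_0\le z_G$. List the bits of $r$, then those of $\sigma$, and then $\tau_n,\dots,\tau_1$. Let $i'$ be $i$ with the $l$-th listed bit flipped. If this bit belongs to Player 2, impose $V_l(i)\le V_{l-1}(i)$ and $V_l(i)\le V_{l-1}(i')$. Otherwise impose $V_l(i)\le\frac12\big(V_{l-1}(i)+V_{l-1}(i')\big)$.

Group (a) forces $z_G=G$. Group (b) says exactly that $X_n$ is the function $X$ of some strategy. Player 2's best response to this strategy is computed from (2) by summing over $r$ and $\sigma$ and then going backwards through $\tau$, with sums at the referee's positions and minima at her own. Group (c) performs this computation with averages in place of sums. The largest feasible value of $V_{3n}(0)$ is therefore $2^{-n'}\mathrm{val}$, where $n'$ is $n$ plus the number of referee positions in $\tau$.

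*Stability.* Suppose that each constraint is violated by at most $\eta$. The error on a wire is at most $\eta$ plus the errors on the inputs of its gate. Hence $|z_G-G|\le2^{\mathrm{poly}}\eta$.

Next we round (b) to an exact solution $\tilde X$, by induction on $h$. At a position of Player 1, give the extension by 0 the smaller of two numbers: the weight $\tilde X_{h-1}$ of the prefix, and the value of $X_h$ at this extension with all irrelevant bits set to zero. Give the remaining weight to the extension by 1. The errors $E_h=\max|X_h-\tilde X_h|$ satisfy $E_0\le\eta$ and $E_h\le2E_{h-1}+(3n+2)\eta$.

Finally, averages and minima do not increase errors, so each level of (c) adds at most $\eta$. Altogether,
$$V_{3n}(0)\le2^{-n'}\mathrm{val}+2^{\mathrm{poly}}\eta.\tag{3}$$

*The first action.* Add the constraint $V_{3n}(0)\ge0.9\cdot2^{-n'}z_*$. Then add a second copy of the whole system, with fresh types, with the players exchanged, and with $1-z_*$ in place of $z_*$.

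Suppose that the input is in the language. The combined system is then feasible with $z_*=1$. The game of the second copy has value at most $0.1$. For a suitable $\eta=2^{-\mathrm{poly}}$, inequality (3) shows that every vector with violations at most $\eta$ satisfies $0.9(1-z_*)\le0.2$, and hence $z_*\ge3/4$. Symmetrically, if the input is not in the language, the system is feasible with $z_*=0$, and violations at most $\eta$ force $z_*\le1/4$.

Apply Lemma 4, and choose $\varepsilon=2^{-\mathrm{poly}}$ with $\varepsilon\le\eta\min_{s\in\mathcal C}\kappa_s\mu_s\nu_s$. By Lemma 3, a policy of gap at most $\varepsilon$ violates no constraint by more than $\eta$. This proves the second statement. The same lemma shows that an optimal policy with $z_*=1$ exists exactly when the input is in the language, so (R) is EXP-hard. ∎

Because this reduction tolerates small errors, it extends beyond piecewise polynomial functions.

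**Corollary 1.** *Suppose that, near a point $(x_0,x_0)$ with $x_0\in(0,1)$ rational,*
$$\varphi(x,y)=\psi(x,y)+R(x,y)\,\varphi_k(x,y),$$
*where $k$ is even, $\psi$ and $R$ are smooth, $\psi$ is skew-symmetric, $R$ is symmetric and $R(x_0,x_0)\ne0$. Then the approximate problem of Theorem 2(2) is EXP-hard for $\varphi$.*

*Proof.* Define $\tilde\varphi$ by replacing $\psi$ with its Taylor polynomial of degree $k$ at $(x_0,x_0)$, and $R$ with the constant $R(x_0,x_0)$. Then $\tilde\varphi$ satisfies (P1)–(P3) with $f(x)=x$. Its coefficients may be irrational, but they enter the reduction only through finitely many constant bounds and the sign of $\beta$.

For every small enough $\delta$, the reduction for $\tilde\varphi$ works with a tolerance $\varepsilon=\delta^k2^{-\mathrm{poly}}$, where the polynomial does not depend on $\delta$. On the outcomes of the MDP, $|\varphi-\tilde\varphi|=O(\omega^{k+1})\le\delta^{k+1}2^{\mathrm{poly}}$. Some $\delta$ of polynomial length makes this at most $\varepsilon/2$. A policy of gap at most $\varepsilon/2$ for $\varphi$ then has gap at most $\varepsilon$ for $\tilde\varphi$. ∎

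For instance, adding any positive multiple of $\operatorname{sign}(x-y)$ to a smooth EU or WEU function makes this approximate problem EXP-hard.

## 7 OPTIMIZING WITH DISCOUNTED REWARDS

Discounting lets a finite MDP address infinitely many sites of decreasing length. We call a policy *computable* if an algorithm can approximate its action probabilities, after any given history, to any given precision.

**Theorem 3.** *Let $\varphi$ be admissible and have a rational straight crease. Fix a rational discount factor $\gamma\in(0,1)$.*

1. *Some finite discounted MDP has a deterministic optimal policy but no computable optimal policy, deterministic or randomized.*
2. *Problems (R) and (D) are undecidable for discounted MDPs.*

*Proof.* We first encode a class of infinite systems, and then choose suitable systems in this class.

**Part 1: systems indexed by words.** Let $\Sigma=\{0,\dots,q\}$, and let $\varnothing$ denote the empty word. There are finitely many types $t$, each with a variable $z_t(w)\in[0,1]$ for every word $w\in\Sigma^*$. As before, there is a distinguished variable $z_*$, and there are two formal types.

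There are $J$ templates. Template $j$ has a suffix $u_j$, which is a letter or is empty. It imposes one linear inequality, with rational coefficients in $[-1,1]$, on variables at $w$ and at $wu_j$. It does so either for all words $w$ or for $w=\varnothing$ only.

Choose an integer $b\ge1$ such that $\theta=\gamma^b\le1/(|\Sigma|+J)$. To the word $w$ associate the interval $I_w$ of length $\varepsilon_0\theta^{|w|}$ with left end
$$x_0+\varepsilon_0\sum_{l=1}^{|w|}w_l\theta^l .$$
Starting from its left end, cut $|\Sigma|+J$ consecutive slots of length $\varepsilon_0\theta^{|w|+1}$ out of $I_w$. The first $|\Sigma|$ slots are the intervals $I_{wa}$ for $a\in\Sigma$. The other $J$ slots are the sites $(j,w)$. All sites have disjoint interiors, and since the crease is rational straight we may take $\hat f=f$. This is a layout. The inequality of template $j$ at $w$ is assigned to site $(j,wu_j)$.

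The MDP has the same first action and the same two branches as in Lemma 4, but it draws words in place of cells. At each round it stops with probability $1/2$, and otherwise it appends a uniform letter. The word $w$ is thus drawn with probability $\rho^{|w|}/2$, where $\rho=1/(2|\Sigma|)$.

In the variable branch, a uniform type $t$ and a word $w'$ are drawn, and the agent chooses a bit $e$. A uniform term $h$ is then drawn, belonging to a template $j$.

- If $h$ refers to a variable at $w$, the X-die at $(j,w'u_j)$ is rolled with charge $\rho^{|u_j|}c_he$.
- If $h$ refers to a variable at $wu_j$, the X-die at $(j,w')$ is rolled with charge $c_he$.

In both cases the charge is replaced by zero if $t_h\neq t$. At the site $s=(j,wu_j)$, the total charge $a_s$ is then a positive constant times $\rho^{|wu_j|}L_s(z)$.

In the constraint branch, a template $j$ and a word $w$ are drawn, with $w=\varnothing$ if the template requires it. The agent chooses the charge, 0 or 1, of the Y-die at $(j,wu_j)$.

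We check that finitely many states and rewards suffice. The amount $x_0$, or $y_0$ in the constraint branch, is paid at the start. Each letter is made to take exactly $b$ time steps. The $l$-th letter must contribute $\varepsilon_0w_l\theta^l$ to the outcome, multiplied by $\lambda$ in the constraint branch, and discounting supplies the dependence on $l$. The final payment must contribute $\theta$ to the power of the length of the drawn word, times a number that depends only on the term or template and on the face. Discounting supplies this power too. The drawing stops almost surely, so we obtain a finite MDP that encodes the system.

We make one addition. For a fixed integer $C$, each letter is drawn together with a uniform number in $\{1,\dots,C\}$. The agent observes this number, and it has no other effect. After the first action, $C^{|w|}$ equally likely histories now lead to the decision on $z_t(w)$. A deterministic policy can therefore realize, with $\chi=0$, any vector satisfying
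$$z_*\in\{0,1\}\qquad\text{and}\qquad C^{|w|}z_t(w)\in\mathbb Z\ \text{ for all }t,w.\tag{4}$$

**Part 2: a system with no computable solution.** Let $A_0,A_1\subseteq\mathbb N$ be disjoint recursively enumerable sets that no decidable set separates. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970), there are integer polynomials $Q_0,Q_1$ such that
$$n\in A_e\iff Q_e(n,n_1,\dots,n_q)=0\ \text{ for some }n_1,\dots,n_q\in\mathbb N .$$
Let $E$ be twice their largest degree, and put $C=2^E$. Let $N(w)=(N_0(w),\dots,N_q(w))$ count the occurrences of each letter in $w$.

Introduce a type for each monomial $M$ of degree at most $E$ in $q+1$ variables. By the binomial theorem, there are integers $B^a_{MM'}$ such that $M(N(wa))=\sum_{M'}B^a_{MM'}M'(N(w))$ for all $w$. Impose
$$z_M(\varnothing)=M(0),\qquad C\,z_M(wa)=\sum_{M'}B^a_{MM'}\,z_{M'}(w).$$
The unique solution is $z_M(w)=C^{-|w|}M(N(w))$. It lies in $[0,1]$, because $M(N(w))\le2^{E|w|}$.

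Add two types $S_0,S_1$, with the following constraints for $e\in\{0,1\}$:
$$\begin{aligned}
S_e(w)&\ge C^{-|w|}\big(1-Q_e(N(w))^2\big),\\
S_e(w)&\ge C\,S_e(wa)\qquad(a=1,\dots,q),\\
S_0(w)+S_1(w)&\le C^{-|w|}.
\end{aligned}$$
The right-hand sides of the first and third lines are fixed linear combinations of the variables $z_M(w)$. After scaling, all these constraints are therefore valid templates.

The system has the solution
$$S_e(w)=C^{-|w|}\,\mathbf 1[N_0(w)\in A_e].\tag{5}$$
The first line holds because $Q_e(N(w))$ is a nonzero integer when $N_0(w)\notin A_e$. The second holds because the letters $1,\dots,q$ do not change $N_0$. The third holds because $A_0$ and $A_1$ are disjoint. With $z_*=0$, this solution satisfies (4). By Lemma 3, the MDP has a deterministic optimal policy.

Now take any solution and any $n\in A_e$. There is a word $u$ over $\{1,\dots,q\}$ with $Q_e(N(0^nu))=0$. The first two lines give
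$$S_e(0^n)\ge C^{|u|}S_e(0^nu)\ge C^{-n},$$
and the third then gives $S_{1-e}(0^n)=0$. Hence $C^nS_1(0^n)$ equals 1 for $n\in A_1$ and equals 0 for $n\in A_0$.

Every optimal policy yields a solution, by Lemma 3. Each variable is a known polynomial in finitely many of the policy's action probabilities. A computable optimal policy would thus let us approximate $C^nS_1(0^n)$ within $1/3$ for every $n$, and so separate $A_0$ from $A_1$. This proves statement 1.

**Part 3: undecidability.** Given $n$, replace $Q_e(n_0,\dots)$ by $Q_e(n_0+n,\dots)$. Formula (5), with $N_0(w)+n$ in place of $N_0(w)$, is again a solution. Every solution has $S_e(\varnothing)=1$ if $n\in A_e$.

For (R), add the constraints $z_*\ge S_1(\varnothing)$ and $1-z_*\ge S_0(\varnothing)$. The system is feasible with $z_*=\mathbf 1[n\in A_1]$, so an optimal policy exists. If $n\in A_e$, every optimal policy begins with action $e$. An algorithm for (R) would therefore separate $A_0$ from $A_1$.

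For (D), add instead $2z_*\ge1$ and $S_0(\varnothing)\le2(1-z_*)$. The system is always feasible with $z_*=1/2$. If $n\in A_0$, this value is forced, so no deterministic policy is optimal. If $n\notin A_0$, the solution (5) with $z_*=1$ satisfies (4), so some deterministic policy is optimal. Since $A_0$ is undecidable, so is (D). ∎

## 8 CONCLUSION

For admissible SSB functions, rank governs planning over a finite horizon. With finite rank, as for WEU, a policy is summarized by a fixed number of expectations and planning is in PSPACE. With infinite rank, the function has a crease, and planning is EXP-complete for randomized policies and NEXP-complete for deterministic ones. These classes are the exponential analogues of the bounds for decision trees. With discounting and a rational straight crease, optimal policies need not be computable. All the lower bounds apply to probabilistic dominance.

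Three questions remain open. Our approximation hardness uses an exponentially small tolerance, and we prove no lower bound for a fixed one. In the discounted case, we do not settle functions of finite rank, or functions with no rational straight crease. Finally, analytic functions of infinite rank, such as $\tanh(x-y)$, have no crease and lie outside our classification.
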